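# Exponential Braess Paradoxes with Three Terminals for Stackelberg Models of Steiner-Tree Congestion Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a leader who upgrades the links of a communication network on which non-atomic players selfishly choose Steiner trees. We ask when an upgrade can raise the equilibrium cost, and by how much. With two terminals, one upgraded link is known to raise it by a factor of at most two, and if every vertex is a terminal, it never rises. We show that with three terminals, one upgraded link can raise it by a factor exponential in the number of vertices. This happens on planar networks whose Steiner trees have a zero-suppressed binary decision diagram (ZDD) of linear size. As a consequence, choosing which links to operate is NP-hard to approximate within an exponential factor, even when the ZDD is given. We also determine all networks on which upgrades never hurt, for any number of terminals. Finally, we bound the damage for each fixed number of terminals, and for arbitrary strategy sets in terms of their ZDD size. Both bounds are tight up to a constant factor in the exponent.

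## 1 Introduction

In a combinatorial congestion game (CCG), each player chooses a set of resources whose costs grow with their use. Sakaue and Nakamura [17] studied a leader who tunes the parameters of a CCG, and they computed the leader's gradients using ZDDs [13]. Their main application is communication network design. Groups holding multi-site meetings choose Steiner trees that connect the sites, and the leader distributes capacity among the links.

This model raises a question. *On which networks can a better link make every meeting worse, and how much worse?*

The two extreme cases are understood. With two terminals, the players choose paths, and the phenomenon is Braess's paradox [3]. Upgrades then multiply the equilibrium cost by at most half the number of vertices [15], and a single upgrade multiplies it by at most two [10]. If every vertex is a terminal, the players choose spanning trees, and upgrades never hurt [7]. One might expect the remaining cases to lie between these two. We show that they can be exponentially worse than both.

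**Our contribution** consists of the following results.

- With three terminals and $3m+4$ vertices, upgrading one link can multiply the equilibrium cost by a factor arbitrarily close to $2^{m+1}$ (Theorem 1). The same networks make the leader's choice of links NP-hard to approximate within an exponential factor (Theorem 2).
- Upgrades never hurt if and only if four simple rules reduce the game to a spanning-tree game. On every other network, upgrades can double the cost (Theorem 3).
- For each fixed number $k\ge3$ of terminals, the worst factor on $\nu$ vertices is $2^{\Theta(\nu)}$. For any CCG with $n$ resources and a ZDD with $N$ non-terminal nodes, the factor is at most $(2+N/n)^{2n}$, which is tight up to a constant in the exponent (Theorems 4 and 5).

**Notation.** Let $[n]=\{1,\dots,n\}$ and $\xi_+=\max\{\xi,0\}$. We write $\mathbf 1_S$ for the indicator vector of a set $S$, and $\mathbf 1_e$ for $\mathbf 1_{\{e\}}$.

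### 1.1 Problem setting

**CCGs and equilibria.** A unit mass of players chooses from a strategy set $\mathcal S\subseteq2^{[n]}$. The possible load vectors form $\mathcal C=\mathrm{conv}\{\mathbf 1_S:S\in\mathcal S\}$. Resource $i$ has a continuous nondecreasing cost function $c_i:[0,1]\to\mathbb R_{\ge0}$. For $a\in\mathbb R^n_{\ge0}$, define

$$\ell(a)=\min_{S\in\mathcal S}\langle a,\mathbf 1_S\rangle .$$

A load $y\in\mathcal C$ is an *equilibrium* if $\langle c(y),y\rangle=\ell(c(y))$, where $c(y)=(c_i(y_i))_i$. Equilibria exist and all have the same vector $c(y)$; see [2] and [7, Remark 2.6]. The *social cost* $F(c)=\ell(c(y))$ is therefore well defined. It is also the cost paid by each player.

**Upgrades.** We call $c'$ an *upgrade* of $c$ if $c'_i\le c_i$ pointwise for all $i$. The *Braess ratio* $\rho$ of $\mathcal S$ is the least number $\rho\ge1$ such that $F(c')\le\rho F(c)$ for every $c$ and every upgrade $c'$.

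Costs in [17] are strictly increasing, and this restriction gives the same ratio. Indeed, if we add $\epsilon\xi$ to every $c_i(\xi)$ and let $\epsilon\to0$, every limit point of the equilibria is an equilibrium for $c$.

**Steiner-tree games.** A *network* is a connected undirected graph $G=(V,E)$ with a set $K\subseteq V$ of $k\ge2$ terminals. We allow parallel edges but no loops, and we put $\nu=|V|$. The resources are the edges, and the strategies are the trees containing $K$.

**Example: a three-site meeting.** Take a triangle $OPQ$ whose edges have cost $3\xi/2$ at load $\xi$. Join a vertex $t$ to $P$ at constant cost $1$ and to $O$ at constant cost $1/4$. The terminals are $t,P,Q$. At equilibrium, half the players use $\{tP,PQ\}$, half use $\{tO,OP,OQ\}$, and everyone pays $7/4$. Now make $tO$ free. The players split evenly among the three trees consisting of $tO$ and two sides of the triangle, and everyone pays $2$.

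### 1.2 Related work

ZDD-based equilibrium computation for Steiner-tree games appears in [14]. First-order [17] and zeroth-order [11] methods have since been developed for the leader's problem.

For a single origin–destination pair, Milchtaich [12] showed that the series-parallel networks are exactly those free of the paradox. Roughgarden [15] proved that adding links multiplies the cost by at most $\lfloor\nu/2\rfloor$, and Lin, Roughgarden, Tardos, and Walkover [10] proved a bound of two for one link. These bounds cover our case $k=2$, since an undirected edge can be imitated by two opposite arcs, and an upgrade by a new parallel arc of constant cost.

The closest quantitative result is also in [10]: an exponential paradox for two populations on a directed network, together with an exponential upper bound and inapproximability. That example does not carry over directly, because a Steiner-tree player can use an edge in either direction and pays for it only once. Our construction is different. Our reduction in Theorem 2 and our use of Cramer's rule in Theorems 4 and 5 adapt the methods of [10, 15].

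Fujishige et al. [7] proved that matroid games are free of the paradox. They mention Steiner trees as a strategy set of interest, but their converse results concern the costs of individual resources or require several populations. Recently, Chen, Wang, and Yu [4] characterized immunity for arbitrary strategy sets, also allowing demand reductions. For one population, their criterion requires a certain matroid to be series-parallel for every subfamily exposed by positive costs. Theorem 3 gives, for Steiner trees, a condition on the graph itself that can be tested in polynomial time. Its proof is independent of their criterion and extends the classical two-terminal argument [6, 12].

The geometry in Theorem 1 comes from Viviani's theorem and is related to Tutte's dissections of triangles [18]. Steiner-tree polyhedra are known to have complicated facets [8]. To our knowledge, the severity of the paradox for Steiner trees has not been studied before.

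## 2 An exponential paradox with three terminals

### 2.1 Technical overview

Suppose that travel inside an equilateral triangle is allowed only parallel to its sides. The sum of the distances to the three corners is then the same from every point. A network drawn along these directions can thus have an optimal Steiner tree branching at each of its vertices.

These ties constrain the edge costs at equilibrium. Moving the branch point around a small triangle forces its three sides to cost the same. Moving a path across a parallelogram then forces one edge to cost as much as two edges of the preceding scale. Hence costs double from one scale to the next.

We attach one terminal to the smallest triangle by two links. The difference between their costs determines the cost of that triangle's sides. Upgrading the cheaper link increases the difference, and the rest of the network amplifies it.

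### 2.2 Details of the construction

For $m\ge0$, the network $G_m$ consists of:

- two *entry edges*, $tO$ and $tP_0$;
- the triangle $OP_0Q_0$, which forms level $0$;
- the triangles $P_{j-1}P_jM_j$ and $Q_{j-1}M_jQ_j$, which form level $j$, for $j=1,\dots,m$.

The terminals are $t$, $P_m$, and $Q_m$. The network is planar and has $3m+4$ vertices and $6m+5$ edges. The example in Section 1.1 uses $G_0$.

```
Q2
| \
|   \
|     \
Q1------M2
| \     | \
Q0--M1  |   \
| \ | \ |     \
O---P0--P1------P2
 \ /
  t
```

*Figure 1: The network $G_2$, with terminals $t,P_2,Q_2$.*

### 2.3 Severity guarantee

**Theorem 1.** *Let $m\ge0$ and $p\ge1$ be integers, and let $L=2^{m+1}$. Give $tP_0$ the constant cost $1$ and $tO$ the constant cost $1-\theta$. The other edges of $G_m$ can be given costs $\gamma_e\xi^p$, with $\gamma_e>0$ independent of $\theta$, so that the social cost is*

$$F(\theta)=1+(L-1)\theta\qquad\text{for all }\theta\in[e^{-p/(48L)},1].$$

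*In particular, $\rho(G_m)\ge2^{m+1}$. The Steiner trees of $G_m$ have a ZDD of size $O(m+1)$.*

The proof is in Appendix A. With loads held fixed, the derivative of the total cost in $\theta$ lies in $[-1,0]$, whereas the true derivative is $2^{m+1}-1$. The contribution of the players' response, which is what the method of [17] approximates, can therefore be exponentially larger than the direct effect and have the opposite sign.

The dependence on the degree is also optimal. If $p\ge48L\ln L$, raising $\theta$ from $1/L$ to $1$ multiplies the cost by more than $L/2$. Thus one upgrade on $O(\log p)$ vertices can cause a factor of $\Omega(p/\log p)$. For polynomial costs of degree at most $p$ with nonnegative coefficients, the price of anarchy is $O(p/\log p)$ [16], and this bounds the effect of any number of upgrades in any CCG.

### 2.4 Consequence for the leader

In the *link-selection problem*, the leader keeps a subset of the edges that connects the terminals, aiming to minimize the resulting social cost.

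**Theorem 2.** *Link selection is NP-hard to approximate within $2^{(\nu-4)/3}$. This holds for planar three-terminal networks with $O(\nu)$ edges and piecewise-linear costs, even when a ZDD of size $O(\nu)$ is part of the input.*

The proof is in Appendix B. By Theorem 4 below, keeping every link already achieves a factor of $2^{O(\nu)}$. Unless P = NP, no efficient algorithm improves on this by more than a constant in the exponent.

## 3 Networks on which upgrades never hurt

Consider the following rules.

- **R1.** Delete one of two parallel edges.
- **R2.** Replace a non-terminal of degree two, with distinct neighbors, by an edge joining them.
- **R3.** For some vertex $v$, delete a component of $G-v$ that contains no terminal.
- **R4.** Declare a non-terminal $v$ to be a terminal if it separates two terminals.

Each rule decreases the number of edges plus non-terminals, so the rules can be exhausted in polynomial time.

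A *diamond partition* splits $V$ into four nonempty connected sets $W,U,X,Y$ with two properties. First, $W$ contains no terminal, while $X$ and $Y$ each contain one or more. Second, every two of the sets, except possibly $X$ and $Y$, are joined by an edge.

**Theorem 3.** *For every network, the following are equivalent.*

1. *$\rho=1$.*
2. *$\rho<2$.*
3. *There is no diamond partition.*
4. *Exhausting R1–R4, in any order, leaves a network in which every vertex is a terminal.*

The proof is in Appendix C. There are thus exactly two obstructions. If $U$ contains no terminal, contracting the four sets gives Braess's original network. Otherwise, it gives $G_0$. For example, every 3-connected network with at least one non-terminal admits the paradox.

## 4 Upper bounds with dynamic programming and decision diagrams

### 4.1 A fixed number of terminals

**Theorem 4.** *Every network satisfies $\log_2\rho\le2^{k+2}\nu$. For each fixed $k\ge3$, the largest Braess ratio on $\nu$ vertices is $2^{\Theta(\nu)}$.*

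### 4.2 Arbitrary strategy sets

A ZDD is a rooted acyclic digraph with two sinks, $\top$ and $\bot$. Every other node is labeled by a resource and has an outgoing 0-arc and 1-arc. Labels increase along paths, and no 1-arc enters $\bot$. Each path from the root to $\top$ represents the strategy formed by the labels at which it takes a 1-arc.

**Theorem 5.** *If $\mathcal S\subseteq2^{[n]}$ has a ZDD with $N$ labeled nodes, then*

$$\rho\le(2+N/n)^{2n}.$$

*Conversely, let $h\ge2$ be a power of two and let $n=4qh+3$ for an integer $q\ge1$. Some strategy set on $n$ resources has $N\le n(h+5)/2$ and $\rho\ge h^{(n-3)/4}$.*

The worst case is therefore governed by the average number of ZDD nodes per resource, however many strategies the diagram represents. Both theorems are proved in Appendix D.

## 5 Conclusion and discussion

We determined when upgrades can hurt in Steiner-tree games, and we showed that the worst damage changes from linear to exponential when a third terminal is added. Compact ZDDs make equilibria easy to approximate, but they prevent neither this damage nor the hardness of the leader's choice.

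These are worst-case results. Exponential ratios require steep costs; for affine costs, such as those in the experiments of [17], the factor is at most $4/3$ [16]. Theorem 2 uses large numbers and concerns a discrete choice of links, so it does not address a continuous capacity budget. The exact base of the exponential for three terminals remains open, as does its growth with $k$.

# Appendix

## A Proof of Theorem 1

Let $E^\circ$ be the set of edges of $G_m$ other than the two entry edges. Define two length vectors as follows.

| | $tO$ | $tP_0$ | level $0$ | level $j\ge1$ |
|---|---|---|---|---|
| $a$ | $0$ | $1$ | $1$ | $2^{j-1}$ |
| $b$ | $1$ | $1$ | $0$ | $0$ |

Their total over $E^\circ$ for $a$ is $A=\sum_{e\in E^\circ}a_e=3(L-1)$.

Assign coordinates $(u,v)$ to the vertices by

$$t,O\mapsto(0,0),\quad P_j\mapsto(2^j,0),\quad Q_j\mapsto(0,2^j),\quad M_j\mapsto(2^{j-1},2^{j-1}).$$

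The functions $D_1=u+v$, $D_2=2^m-u$, and $D_3=2^m-v$ sum to $L$. They vanish at $t_1=t$, $t_2=P_m$, and $t_3=Q_m$, respectively. Each edge $e$ has displacement $\pm a_e(1,0)$, $\pm a_e(0,1)$, or $\pm a_e(1,-1)$, so it changes each $D_i$ by at most $a_e$.

Every Steiner tree contains edge-disjoint paths, possibly trivial, from some vertex to the three terminals. It also contains an entry edge. Hence

$$\langle a,z\rangle\ge L\quad\text{and}\quad\langle b,z\rangle\ge1\qquad\text{for all }z\in\mathcal C.\tag{A1}$$

An *$i$-leg* is a path ending at $t_i$ on which every edge $e$ decreases $D_i$ by exactly $a_e$. We require 2-legs and 3-legs to avoid $t$. Every vertex other than $t$ starts a leg of each type:

- For 1-legs, use the steps $M_j\to P_{j-1}$, $P_j\to P_{j-1}$, $Q_j\to Q_{j-1}$, $P_0\to O$, $Q_0\to O$, and $O\to t$.
- For 2-legs, use $O\to P_0$, $Q_0\to P_0$, $Q_j\to M_j\to P_j$, and $P_{j-1}\to P_j$.
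- For 3-legs, interchange $P$ and $Q$ in the steps for 2-legs.

A *spider* is the union of one leg of each type, all starting at the same center other than $t$. The $a$-lengths of its legs sum to $L$. By (A1), the legs share no edge of positive length and their union has no cycle. Only the 1-leg meets $t$. Thus the legs are edge-disjoint, and each spider is a Steiner tree attaining both bounds in (A1).

Let $\Phi$ be the convex hull of the indicator vectors of spiders. A *move* is the difference of two such indicator vectors. Put $g=\mathbf 1_{tO}-\mathbf 1_{tP_0}$.

**Lemma A1.** *For each $e\in E^\circ$, the vector $v^e=\mathbf 1_e+a_eg$ is a sum of at most $8a_e-3$ moves.*

*Proof.* We use three kinds of moves.

*Entry.* A 1-leg from $P_0$ can reach $t$ directly or through $O$. Hence $\mathbf 1_{OP_0}+g$ is a move.

*Rotation.* Each triangle listed in Section 2.2 has corners $z_1=(u,v)$, $z_2=(u+s,v)$, and $z_3=(u,v+s)$, where $s$ is the length of its sides. The step to $z_i$ from either other corner decreases $D_i$ by $s$. Fix an $i$-leg from each $z_i$. These three paths, together with the two sides at any corner, form a spider centered at that corner. Hence $\mathbf 1_e-\mathbf 1_f$ is a move for any two sides $e,f$ of the triangle.

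*Crossing.* Put $R_0=\{Q_0P_0\}$ and $R_j=\{Q_jM_j,M_jP_j\}$, so that $R_j$ has length $2^j$. A 2-leg from $Q_{j-1}$ can reach $P_j$ through $M_j$, or along $R_{j-1}$ followed by $P_{j-1}P_j$. Hence

$$\mathbf 1_{Q_{j-1}M_j}+\mathbf 1_{M_jP_j}-\mathbf 1_{R_{j-1}}-\mathbf 1_{P_{j-1}P_j}$$

is a move. Using 3-legs gives the same move with $P$ and $Q$ interchanged.

One rotation cancels the second and fourth terms of a crossing. Another replaces its first term by any side of the same triangle. Therefore $\mathbf 1_e-\mathbf 1_{R_{j-1}}$ is a sum of at most three moves for every edge $e$ of level $j\ge1$. For such an edge,

$$v^e=(\mathbf 1_e-\mathbf 1_{R_{j-1}})+\sum_{f\in R_{j-1}}v^f.$$

At level $0$, the entry move and one rotation suffice. Level $1$ then needs at most five moves. By induction, level $j\ge2$ needs at most $3+2(8\cdot2^{j-2}-3)=8\cdot2^{j-1}-3$ moves. ∎

**Lemma A2.** *Let $\varepsilon=1/(16A)$. There are $x,y\in\Phi$ such that every coordinate of $x$ is positive,*

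$$y_e=(1+\varepsilon)x_e\quad(e\in E^\circ),\qquad y_{tO}>x_{tO},\qquad y_{tP_0}<x_{tP_0}.$$

*They are rational and can be computed in time polynomial in $m$.*

*Proof.* Pad the sum in Lemma A1 with zero moves until it has $8a_e$ terms. Averaging gives $v^e=8a_e(z^{e,+}-z^{e,-})$ with $z^{e,\pm}\in\Phi$. Define

$$x=\sum_{e\in E^\circ}\frac{a_e}{A}\cdot\frac{z^{e,+}+z^{e,-}}2,\qquad
y=\sum_{e\in E^\circ}\frac{a_e}{A}\cdot\frac{(1+x_e)z^{e,+}+(1-x_e)z^{e,-}}2 .$$

Both are convex combinations of points of $\Phi$. Every edge lies in the support of some $v^e$, so $x$ is positive. Moreover,

$$y-x=\varepsilon\sum_{e\in E^\circ}x_ev^e,$$

which gives the stated relations. The recursion in Lemma A1 computes the integer vectors $8a_ez^{e,\pm}$ in polynomial time. ∎

*Proof of Theorem 1.* For $e\in E^\circ$, set $c_e(\xi)=a_e(\xi/y_e)^p$. Let $(1+\varepsilon)^{-p}\le\theta\le1$. The segment from $x$ to $y$ contains a point whose load is $\theta^{1/p}y_e$ on every $e\in E^\circ$. At that point, the cost vector, including the entry edges, equals $\theta a+(1-\theta)b$.

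By (A1), every Steiner tree then costs at least $\theta L+1-\theta$, and equality holds throughout $\Phi$. The point is therefore an equilibrium, and $F(\theta)=1+(L-1)\theta$. The range of $\theta$ includes the stated interval because

$$\ln(1+\varepsilon)\ge\frac{\varepsilon}{1+\varepsilon}=\frac1{48(L-1)+1}\ge\frac1{48L}.$$

Letting $p\to\infty$ gives $\rho(G_m)\ge L$.

For the ZDD, order the entry edges first and the others by level. At any position, at most five vertices meet both earlier and later edges. Frontier-based search [9] records which of these vertices are used and how they are connected, together with a bounded number of flags. It therefore creates $O(1)$ nodes per edge and runs in polynomial time. ∎

## B Proof of Theorem 2

We reduce from Subset Sum with positive integers $s_1,\dots,s_m\le B$ and target $B$. Take $G_m$ and the vectors $x,y$ of Lemma A2. Put

$$\delta=y-x,\qquad\mu=\min_ex_e,\qquad\eta=\frac{\mu}{3LB(m+1)},\qquad\Lambda=\frac L{\eta^2}.$$

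Replace $tO$ by parallel edges $f_1,\dots,f_m$, and call all other edges *ordinary*. Use the costs

$$
\begin{aligned}
c_e(\xi)&=\frac{\Lambda a_e}{\delta_e}(\xi-x_e)_+\qquad(e\in E^\circ),\\
c_{tP_0}(\xi)&=1+\Lambda(\xi-x_{tP_0})_+,\\
c_{f_i}(\xi)&=\frac{\Lambda(L-1)B}{s_i\delta_{tO}}\Big(\xi-\frac{s_ix_{tO}}B\Big)_+ .
\end{aligned}
$$

Each cost has slope at least $\Lambda$ beyond its threshold. The instance has polynomial bit size, and its ZDD is built as in Appendix A.

Consider any selection of links, and let $\Sigma$ be the sum of $s_i$ over the selected edges $f_i$. In the first two cases below, we divide the load of $tO$ among these edges in proportion to $s_i$.

1. *All ordinary edges are kept and $\Sigma=B$.* At the load $x+\delta/(\Lambda L)\in\Phi$, the cost vector is $a/L+(1-1/L)b$. This load is an equilibrium, with social cost $2-1/L$.

2. *All ordinary edges are kept and $\Sigma\ge B+1$.* Consider the load $x+\delta/\Lambda\in\Phi$. No $f_i$ exceeds its threshold, since $\delta_{tO}/\Lambda\le x_{tO}/B$. The cost vector is $a$, so this is an equilibrium with social cost $L$.

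3. *An ordinary edge is removed.* Every feasible load $z$ satisfies $\langle a,z-x\rangle\ge0$ by (A1). The removed edge contributes at most $-\mu$, and the entries of $a$ sum to less than $3L$. Some ordinary edge therefore exceeds its threshold by at least $\mu/(3L)$.

4. *$\Sigma\le B-1$.* The edges at $t$ carry total load at least $1$, but their thresholds sum to at most $1-\mu/B$. One of them exceeds its threshold by at least $\mu/(B(m+1))$.

In cases 3 and 4, one edge contributes at least $\Lambda\eta^2=L$ to the social cost.

Thus the optimum is below $2$ if the Subset Sum instance is solvable, and every selection of cost below $L$ exhibits a solution. An approximation within $L/2=2^{(\nu-4)/3}$ would therefore decide Subset Sum. ∎

## C Proof of Theorem 3

We first describe an upgrade by its loads and costs before and after. A *witness* consists of $x,y\in\mathcal C$ and $b,a\in\mathbb R^n_{\ge0}$ such that

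$$\langle b,x\rangle=\ell(b),\qquad\langle a,y\rangle=\ell(a),\qquad a_i\le b_i\ \text{ whenever }y_i\le x_i .$$

**Lemma A3.** *The Braess ratio is the least $\rho\ge1$ such that $\ell(a)\le\rho\,\ell(b)$ for every witness.*

*Proof.* If $x$ and $y$ are equilibria for $c$ and an upgrade $c'$, then $b=c(x)$ and $a=c'(y)$ give a witness.

Conversely, take a witness. If $a_i\le b_i$, use the constant costs $c_i=b_i$ and $c'_i=a_i$. Otherwise $x_i<y_i$, and we let $c_i=c'_i$ be a nonnegative, continuous, nondecreasing function through $(x_i,b_i)$ and $(y_i,a_i)$. Then $x$ and $y$ are equilibria for $c$ and $c'$. ∎

**Lemma A4.** *A network with a diamond partition has $\rho\ge2$.*

*Proof.* First consider the graph with four vertices $W,U,X,Y$ and all edges except $XY$. If its terminals are $U,X,Y$, it is $G_0$. Appendix A then supplies a witness with $\ell(a)=2$ and $\ell(b)=1$.

If its terminals are $X,Y$, the classical example supplies such a witness. Let $a$ be $0$ on $UW$ and $1$ elsewhere, and let $b$ be $0$ on $XU$ and $WY$ and $1$ elsewhere. Let $y$ be the path $XUWY$, and let $x$ be the average of the paths $XUY$ and $XWY$.

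In the given network, choose one edge for each of the five pairs of parts and copy these values to it. Put $a=b=0$ inside the parts and $a=b=2$ on all remaining edges. Each tree of the four-vertex graph lifts to a Steiner tree of the same cost, by adding spanning trees of the parts it visits. Conversely, a Steiner tree that avoids the edges of cost $2$ contracts to a connected subgraph containing the terminal parts. Hence $\ell(a)$ and $\ell(b)$ are unchanged, and the lifted loads form a witness. ∎

**Lemma A5.** *Suppose that one of R1–R4 turns $G$ into $G'$. Then $\rho(G)\le\rho(G')$. If $G'$ has a diamond partition, so does $G$.*

*Proof.* Since costs are nonnegative, an equilibrium over the inclusion-minimal strategies is an equilibrium of the whole game. We may therefore use only minimal Steiner trees. R3 and R4 leave these trees unchanged. In R2, a minimal tree uses both edges or neither, so the game is the game on $G'$ with their costs added.

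For R1, let the parallel edges be $e,e'$, and call the surviving edge $f$. Given a witness for $G$, put

$$x_f=x_e+x_{e'},\quad y_f=y_e+y_{e'},\quad b_f=\min\{b_e,b_{e'}\},\quad a_f=\min\{a_e,a_{e'}\}.$$

An optimal tree uses only a cheapest parallel edge, so both optimality conditions and both values of $\ell$ are preserved. Suppose that $y_f\le x_f$. If $x_f=0$, then $a\le b$ on both edges. Otherwise one edge, say $e$, has $x_e>0$ and $y_e\le x_e$, and then $a_f\le a_e\le b_e=b_f$. In both cases we obtain a witness for $G'$.

Now take a diamond partition of $G'$. For R1, it needs no change. For R2, put the restored vertex in the part of a neighbor. For R3, put the restored component in the part of $v$.

For R4, we only need to check the case $v\in X$, the case $v\in Y$ being symmetric. The connected set $W\cup U\cup Y$ lies in one component of $G-v$. Another component contains a terminal of $G$, and that terminal belongs to $X$. ∎

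**Lemma A6.** *If none of R1–R4 applies and there is a non-terminal, then there is a diamond partition.*

*Proof.* The graph is simple, and every non-terminal has degree at least three. By R3 and R4, no non-terminal is a cut vertex. Let $w$ be a non-terminal.

*Case 1: three paths lead from $w$ to distinct terminals and share only $w$.* Remove $w$ from these paths, and extend them to a partition of the connected graph $G-w$ into three connected sets. One set is adjacent to both others. Call it $U$, call the others $X$ and $Y$, and put $W=\{w\}$.

*Case 2: there are no such paths.* By Menger's theorem, there is a set $Z$ of at most two vertices such that $G-Z$ has a component $C$ without terminals. Among all such pairs, choose one with $|C|$ smallest. Since R3 does not apply, $Z=\{s,s'\}$ has two vertices, both adjacent to $C$.

Let $J$ be the graph induced on $C\cup Z$, with the edge $ss'$ added if it is absent. It has at least four vertices, and we claim that it is 3-connected. Suppose that a set $Z'$ of at most two vertices disconnects it. Since $s$ and $s'$ are adjacent, some component $C'$ of $J-Z'$ lies inside $C$. This is also a component of $G-Z'$, so $C'=C$ by minimality. Then $Z'=Z$ and $J-Z'$ is connected, a contradiction.

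Choose $w'\in C$. The graph $J-w'$ is 2-connected, so it has a cycle $\Gamma$ through $ss'$. By Menger's theorem, $J$ contains three paths from $w'$ to $\Gamma$ that share only $w'$ and meet $\Gamma$ only at their ends. Let $u$ be the middle one of these ends along the path $\Gamma-ss'$. Put $U=\{u\}$, and let $X\ni s$ and $Y\ni s'$ be the two remaining pieces of that path. Let $W\subseteq C$ consist of the three paths without their ends on $\Gamma$. These sets are connected and have the five required adjacencies in $G$.

There are two disjoint paths from $Z$ to $K$, possibly trivial. Otherwise a single vertex would meet all such paths, and R3 would apply. The two paths avoid $C$, since a path entering $C$ from one vertex of $Z$ must leave through the other. Add them to $X$ and $Y$, which now contain terminals.

Every unassigned vertex outside $C$ can reach $Z$ without entering $C$. We can therefore absorb all these vertices into $X$ and $Y$ while preserving connectivity. Finally, absorb the unassigned vertices of $C$ into adjacent parts. The set $W$ remains inside $C$ and so contains no terminal. ∎

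*Proof of Theorem 3.* Statement 1 implies statement 2, and Lemma A4 shows that 2 implies 3. Lemmas A5 and A6 show that 3 implies 4.

If statement 4 holds, the strategies of the final network are spanning trees, which are the bases of a matroid. In a matroid game, an upgrade does not increase the equilibrium cost of any resource [7, Lemma 3.2]. The final network thus has $\rho=1$, and Lemma A5 gives statement 1. ∎

## D Proofs of Theorems 4 and 5

Say that a polyhedral cone $\mathcal K$ of nonnegative pairs $(a,\pi)$ *computes* $\ell$ if a designated coordinate $\pi_0$ satisfies

$$\max\{\pi_0:(a,\pi)\in\mathcal K\}=\ell(a)\qquad\text{for every }a\ge0.$$

We call the entries of $\pi$ *potentials*. For $I\subseteq[n]$, define

$$\mathcal K_I=\{(a,\pi,b,\sigma)\in\mathcal K\times\mathcal K:\ a_i\le b_i\text{ for all }i\in I\}.$$

**Lemma A7.** *Let $\mathcal K$ compute $\ell$, and let $M\ge1$. Suppose that, for every $I$, each extreme ray of $\mathcal K_I$ with $\sigma_0>0$ satisfies $\pi_0\le M\sigma_0$. Then $\rho\le M$.*

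*Proof.* Take a witness with loads $x,y$, and put $I=\{i:y_i\le x_i\}$. The inequalities $\pi_0\le\langle a,y\rangle$ and $\sigma_0\le\langle b,x\rangle$ hold throughout $\mathcal K_I$. Requiring equality in both defines a face. This face contains the cost vectors of the witness together with their optimal potentials.

We claim that $\sigma_0=0$ implies $\pi_0=0$ on this face. If $\langle b,x\rangle=0$, then for $i\in I$,

$$0\le a_iy_i\le a_ix_i\le b_ix_i=0.$$

Since $\langle a,y\rangle=\pi_0\le\langle a,x\rangle$, it follows that $\sum_{i\notin I}a_i(y_i-x_i)\le0$. Hence $a_i=0$ for all $i\notin I$, and $\pi_0=0$.

Thus $\pi_0\le M\sigma_0$ on every extreme ray of the face. The face is pointed, so the inequality holds on all of it. Lemma A3 completes the proof. ∎

*Proof of Theorem 4.* We use the Dreyfus–Wagner recursion [5]. Introduce a nonnegative potential $\pi(X,v)$ for each nonempty $X\subseteq K$ and each $v\in V$. Impose $a\ge0$ and

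$$
\begin{aligned}
\pi(\{t\},t)&=0&&(t\in K),\\
\pi(X,v)-\pi(X,u)&\le a_e&&(e=uv,\text{ in both directions}),\\
\pi(X\cup X',v)&\le\pi(X,v)+\pi(X',v)&&(X\cap X'=\emptyset).
\end{aligned}
$$

Setting $\pi(X,v)$ to the minimum cost of a tree containing $X\cup\{v\}$ is feasible. Conversely, root any such tree at $v$ and apply the constraints from the leaves upward. This bounds every feasible $\pi(X,v)$ by the cost of the tree. Hence the cone computes $\ell$, with $\pi_0=\pi(K,t)$ for a fixed terminal $t$.

Take an extreme ray of $\mathcal K_I$ with $\sigma_0>0$. Its tight constraints define a line. Each tight constraint involving $a_e$ or $b_e$ equates that variable with zero, with a difference of two potentials, or with the other variable. Eliminating $a$ and $b$ therefore leaves a homogeneous integer system in $d\le2^{k+1}\nu$ potentials, with rows of $\ell_1$-norm at most $4$.

The solution set of this system is the projection of the line. It is again a line, since $\sigma_0>0$. By Cramer's rule and Hadamard's inequality, it is spanned by an integer vector with entries of absolute value at most $4^d$. Thus $\pi_0/\sigma_0\le4^d$, and Lemma A7 gives the upper bound.

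For the lower bound, attach $k-3$ further terminals to $G_m$ by pendant edges of cost zero. Add at most two pendant non-terminals to obtain exactly $\nu$ vertices, and apply Theorem 1. ∎

*Proof of Theorem 5.* For the upper bound, introduce a nonnegative potential for each labeled ZDD node, and put $\pi(\top)=0$. For each arc from $v$ to $u\ne\bot$, impose $\pi(v)\le\pi(u)$ if it is a 0-arc, and $\pi(v)\le\pi(u)+a_i$ if it is a 1-arc and $v$ has label $i$. Together with $a\ge0$, these shortest-path constraints compute $\ell$, with $\pi_0$ the potential of the root.

Let $N_i$ be the number of nodes labeled $i$. In the constraint matrix of $\mathcal K_I$, the columns of $a_i$ and $b_i$ each have at most $N_i+2$ nonzero entries, all equal to $\pm1$. The potential columns form a totally unimodular matrix, because each row has at most one $+1$ and at most one $-1$ in them. Expanding along the cost columns bounds the absolute value of every subdeterminant by

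$$\prod_{i=1}^n(N_i+2)^2\le(2+N/n)^{2n}.$$

By Cramer's rule, each extreme ray has an integer generator whose entries obey this bound. Lemma A7 applies.

For the lower bound, we use an ill-conditioned system with coefficients $0,\pm1$, in the spirit of [1]. Let $H$ be a Hadamard matrix of order $h$. Introduce scalars $u_0,\dots,u_{qh}$ and vectors $w^0,\dots,w^{q-1}\in\mathbb R^h$. For $0\le j<q$, impose

$$w^j=H(u_{jh},\dots,u_{jh+h-1})^\top,\qquad(u_{jh+1},\dots,u_{jh+h})^\top=H^\top w^j.$$

Since $H^\top H$ is $h$ times the identity, these $2qh$ equations force $u_{s+1}=hu_s$. They have exactly one solution for each value of $u_0$. Take the solution with $u_0=1$, and change the signs of variables so that it is nonnegative.

Regard each scalar variable as a resource whose $a$-cost is its value. Equation $r$ states that two sets of resources, $S_r^+$ and $S_r^-$, have the same cost $v_r$. Their sizes sum to $h+1$. Put $v_0=1$ and $L=\max_rv_r\ge h^{qh}$.

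Add resources $\alpha,\beta,s_0,\dots,s_{2qh}$ with $a_\alpha=0$, $a_\beta=1$, and $a_{s_r}=L-v_r$. The strategies are

$$\{\beta,s_0\},\qquad\{\alpha,u_0,s_0\},\qquad S_r^\pm\cup\{\alpha,s_r\}\quad(1\le r\le2qh).$$

Delete the resource $s_r$ for one index $r$ with $v_r=L$. There remain $n=4qh+3$ resources. Every strategy costs $L$ under $a$ and costs $1$ under $b=\mathbf 1_{\{\alpha,\beta\}}$.

Suppose that a real vector vanishes on $\alpha$ and $\beta$ and gives all strategies the same cost. The first two strategies show that it vanishes on $u_0$. The pairs $S_r^\pm$ then show that it vanishes on all the variables. The strategies that lost $s_r$ now have cost zero, so the vector also vanishes on every remaining $s_r$.

It follows that the direction space of $\mathcal C$ projects onto the whole coordinate space of the resources other than $\alpha$ and $\beta$. Take $x$ in the relative interior of $\mathcal C$. There is a nearby $y\in\mathcal C$ with $y_i>x_i$ on all those resources. Since $a_\alpha\le b_\alpha$ and $a_\beta\le b_\beta$, we have a witness. Hence $\rho\ge L\ge h^{(n-3)/4}$.

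Finally, every 1-arc of the ZDD lies on the path of some strategy. Thus $N$ is at most the total size of the strategies, and

$$N\le2qh(h+5)+5\le n(h+5)/2.\qquad∎$$
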